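\documentclass{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[compress]{cite}

\newcommand{\X}{\mathfrak{X}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bfseries A Minimal Base for Symmetry Reduction of\\ Complete, Transitive Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
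\maketitle

\begin{abstract}
Symmetry allows a Lie group to be factored out of a control system, leaving a smaller system on the quotient. The quotient can often be made smaller still, by passing from classical to weak symmetry or by lifting the system to one with virtual states. We determine the limit of this process for every smooth control system whose flows act transitively, provided that all systems involved are complete and the inputs are not transformed. Such a system fibers globally over a unique ``minimal base''. Finitely many copies of the system, driven by one input and restricted to an invariant submanifold, have a classical symmetry whose quotient is exactly this base. Conversely, the quotient of any lift by any connected weak symmetry maps onto the base. The dimension of the base is also the least dimension of a system that can schedule the linearized error dynamics of a lift, and iterating the construction gives an optimal cascade of weak symmetries of each height. For a fully actuated rigid aerial vehicle, we deduce that the known 15-dimensional error system is the smallest possible, and that a cascade of weak symmetries can account for the entire dynamics if and only if two principal moments of inertia coincide.
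\end{abstract}

\section{Introduction}

A symmetry splits a control system into a highly structured part, which evolves on a Lie group, and a remainder, which evolves on the quotient and has no particular structure \cite{Grizzle1985}. The group enters the dynamics of a pair of trajectories only through their relative error. This fact underlies invariant filtering \cite{Barrau2017}, the efficient learning of tracking controllers \cite{Welde2025}, and recent general treatments of relative states \cite{Zhao2026}. In each case, the designer would like the quotient to be as small as possible.

Two ways of shrinking the quotient are in use. The first is to relax the notion of symmetry. Welde, Link, and van Goor \cite{Source}, building on \cite{WeldeVanGoor}, introduced \textit{weak} symmetry, showed that it yields a cascade with a group affine subsystem, and used it to reduce error dynamics (see also \cite{LinkTracking}). For an aerial vehicle in gravity, this lowers the dimension of the quotient from eight to three, and that of the error system from 20 to 15. The second way is to \textit{lift} the system, adding virtual states so that a larger group can act \cite{vanGoor2025}. In practice, suitable groups are found by inspection, and several competing ones may be proposed for a single model \cite{Barrau2023,Fornasier}. A given construction does not reveal whether a better one exists, or whether there is a best one at all.

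The answer is known in one extreme case. A controllable system lifts to an invariant system on a Lie group, so that the quotient is a point, when its accessibility algebra is finite-dimensional and complete, and only then \cite{Palais1957,Jouan2010,vanGoor2025}. This criterion gives no further information when the algebra is infinite-dimensional, as it is for a torque-driven rigid body or for inertial navigation with a biased gyroscope.

In this work, we settle the general case. We consider any smooth system on a manifold $M$ whose flows act transitively (\textit{e.g.}, a controllable one). All systems, including lifts, are required to be complete, and neither feedback nor group actions on the inputs are allowed. We construct a canonical fiber bundle ${\pi : M \to B}$ and a control system on $B$, the \textit{minimal base} (Theorem~\ref{thm:base}). An explicit lift has a classical symmetry with quotient $B$, while the quotient of every lift by every connected weak symmetry maps onto $B$ (Theorem~\ref{thm:lift}). Thus, although lifts may have any dimension and their groups need not be related to one another, there is one optimal quotient, and it is a quotient of the original system. The result is global, and it needs neither analyticity nor any constant rank hypothesis.

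The same object governs two further problems. First, one may reduce repeatedly, since a quotient can have symmetries of its own. Iterating the minimal base is optimal for every number of steps (Theorem~\ref{thm:tower}). Second, one may give up groups altogether and ask only that the error dynamics depend on few states of the reference trajectory. If those states have closed dynamics, then at least $\dim B$ of them are needed, even for the linearized error, and this bound is attained (Theorem~\ref{thm:error}). As an application, we show that the reduction of the aerial vehicle in \cite{Source} is optimal for every inertia tensor. We also show that the minimal base of biased inertial navigation, with bias rates treated as inputs, is precisely the gyroscope bias.

Several earlier ideas are close to ours. Cascade decompositions were related to ideals and invariant foliations by Krener \cite{Krener1977} and Fliess \cite{Fliess1985}, and the formal structure theory of transitive Lie algebras is due in large part to Guillemin \cite{Guillemin1968}. Obtaining a group from several copies of a system is the classical mechanism behind superposition rules \cite{Carinena2007}. The nearest analog of the minimal base is the \textit{coreduction} of model theory. It exists for algebraic differential equations by work of Pillay and Ziegler, who also use jets \cite{PillayZiegler}, and of Chatzidakis \cite{Chatzidakis}. Jin showed that iterating it gives an analysis of minimal length \cite[Lemma~4.5, Prop.~4.6]{Jin}. Those results concern algebraic equations at a generic point, up to finite correspondences, and do not apply to smooth systems or smooth lifts. Our construction rests instead on an integer-valued distance between states, which is preserved by all flows.

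The paper is organized as follows. Sec.~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:tame} introduces tame sets and the distance just mentioned. Sec.~\ref{sec:structure} constructs the minimal base and proves its optimality for lifts and cascades. Sec.~\ref{sec:error} treats error dynamics, Sec.~\ref{sec:vehicle} contains the applications, and Sec.~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Manifolds are smooth ($C^\infty$), nonempty, Hausdorff, and second countable. Curves are smooth and defined on open intervals. A Lie group $H$ may be disconnected, and $H^0$ denotes its identity component. We use the basic theory of foliations and group actions as in \cite{Lee}.

\subsection{Control Systems and Lifts}

Fix an input manifold $\UU$. A \textit{control system} is a smooth map ${h : \UU \to \X(Q)}$, written ${u \mapsto h_u}$. We often refer to a system by its state space $Q$. Throughout, ${f : \UU \to \X(M)}$ is the system under study and ${n = \dim M}$.

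\begin{assumption}\label{as:complete}
All control systems in this paper are complete, \textit{i.e.}, each vector field $h_u$ has a globally defined flow.
\end{assumption}

A \textit{morphism} from $h$ to $f$ is a smooth map ${p : Q \to M}$ with ${\diff p \circ h_u = f_u \circ p}$ for all ${u \in \UU}$. A \textit{lift} of $f$ is any system $Q$ together with a morphism ${p : Q \to M}$. Products of systems are driven by a common input. The tangent bundle $\T Q$ is also a system, whose flows are the differentials of the flows on $Q$.

\subsection{Weak Symmetry}

Let $\Phi$ be a free and proper action of a Lie group $H$ on $Q$, and let ${\mathfrak{h}(Q) \subseteq \X(Q)}$ be the space of its infinitesimal generators. Following \cite{Source}, $H$ is a \textit{weak symmetry} of $h$ if
\begin{equation}\label{eq:weak}
\diff \Phi_{g^{-1}} \circ h_u \circ \Phi_g - h_u \in \mathfrak{h}(Q)
\end{equation}
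for all ${g \in H}$ and ${u \in \UU}$. It is a \textit{strong} (or classical) symmetry if the left-hand side always vanishes. In either case $h$ descends to $Q/H$ and to $Q/H^0$, and the projections are morphisms. In a trivialization of ${Q \to Q/H}$, the quotient system drives a group affine system on $H$ \cite[Thm.~2]{Source}.

\subsection{Flows and Orbits}

Let $\Gamma$ be the free product of copies of $(\R,+)$ indexed by $\UU$, and write $\phi^u_t$ for the element $t$ of the copy $u$. This group acts on every system, with $\phi^u_t$ acting as the time-$t$ flow of $h_u$. Morphisms are exactly the smooth $\Gamma$-equivariant maps.

Similarly, let $\LL$ be the free real Lie algebra on the set ${\Gamma \times \UU}$. For each system, the assignment ${(\gamma,u) \mapsto \gamma_* h_u}$ extends to a homomorphism ${\LL \to \X(Q)}$, written ${X \mapsto X_Q}$. Its image $\cL(Q)$ is a $\Gamma$-invariant Lie algebra containing the accessibility algebra $\Lie(h)$. Any morphism ${p : Q \to M}$ satisfies
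\begin{equation}\label{eq:related}
\diff p \circ X_Q = X_M \circ p \quad \textrm{for all } X \in \LL.
\end{equation}

\begin{fact}[Orbit Theorem \cite{Sussmann1973}]\label{fact:orbit}
Each orbit ${O \subseteq Q}$ of $\Gamma$ is a connected immersed submanifold, and $\T_z O$ is spanned by the vectors $(\gamma_* h_u)(z)$. Consequently, ${\T_z O = \{X_Q(z) : X \in \LL\}}$, and $h$ restricts to a system on $O$.
\end{fact}

A system is \textit{transitive} if it has only one orbit. This holds if it is controllable, or if its state space is connected and the Lie algebra rank condition is satisfied.

\begin{assumption}\label{as:transitive}
The system $f$ is transitive. (Its lifts need not be.)
\end{assumption}

We abbreviate ${\cL = \cL(M)}$. By Fact~\ref{fact:orbit}, $\cL$ spans every tangent space of $M$. By equivariance and \eqref{eq:related}, every morphism to a transitive system is a surjective submersion.

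A \textit{smooth family} in $\Gamma$ is a finite product
\[
\psi_t = \textstyle\prod_i \gamma_i \, \phi^{u_i}_{\tau_i(t)} \, \gamma_i^{-1},
\]
where the $\tau_i$ are smooth functions of a vector parameter $t$ and vanish at ${t=0}$. Such a family acts on any system smoothly in $t$ and the state jointly. Its velocity fields ${\partial_{t_j}\psi_t \circ \psi_t^{-1}}$ on $M$ belong to $\cL$. By Fact~\ref{fact:orbit} and the inverse function theorem, each point $x$ of a transitive system has a neighborhood parametrized by ${t \mapsto \psi_t x}$ for some smooth family. Hence every smooth map into such a system with ${0 \mapsto x}$ has the form $\psi_t x$ near ${t=0}$. Moreover, every $\Gamma$-invariant distribution on it is smooth and of constant rank.

\section{Tame Sets}
\label{sec:tame}

To compare symmetries of different lifts, we need a property of their orbits that remains visible after projection to $M$.

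\begin{definition}
A subset $S$ of a system $Q$ is \textit{tame} if the restrictions $X_Q|_S$, ${X \in \LL}$, form a finite-dimensional space of sections of $\T Q|_S$. A curve is tame if its image is.
\end{definition}

Equivalently, ${\{X \in \LL : X_Q|_S = 0\}}$ has finite codimension. By \eqref{eq:related}, \textit{morphisms map tame sets to tame sets}.

\begin{lemma}\label{lem:orbits}
If $H$ is a weak symmetry of a system $Q$, then every orbit of $H^0$ is tame.
\end{lemma}

\begin{proof}
Let $\mathfrak{n}$ be the Lie algebra of all ${X \in \X(Q)}$ with ${[X,\mathfrak{h}(Q)] \subseteq \mathfrak{h}(Q)}$. Differentiating \eqref{eq:weak} at the identity shows that ${h_u \in \mathfrak{n}}$. Since $\mathfrak{h}(Q)$ is finite-dimensional, the flow of $h_u$ preserves it, and thus also preserves $\mathfrak{n}$. Hence ${\cL(Q) \subseteq \mathfrak{n}}$. If ${X \in \mathfrak{n}}$ commutes with $\mathfrak{h}(Q)$ and vanishes at $z$, then it is $H^0$-invariant, so it vanishes on $H^0 z$. These are at most ${(\dim H)^2 + \dim Q}$ linear conditions on $\mathfrak{n}$.
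\end{proof}

\subsection{Tame Curves}

We will use the following form of the classical Wronskian argument.

\begin{lemma}\label{lem:wronskian}
Let $V$ be a vector space of smooth maps from an open interval to $\R^m$. For ${j \geq 0}$, let $V^j_t$ consist of those whose $j$-jet vanishes at $t$. Suppose there is $k$ such that, for every $t$, we have ${V^j_t = V^{j+1}_t}$ for some ${j \leq k}$. Then there are an open subinterval $J$ and ${j \leq k}$ such that, for all ${t \in J}$, every element of $V^j_t$ vanishes on $J$. In particular, ${\dim V|_J < \infty}$.
\end{lemma}

\begin{proof}
The codimensions of ${V^0_t,\dots,V^{k+1}_t}$ are bounded and lower semicontinuous in $t$, so they are constant on some subinterval $J$. Thus ${V^j_t = V^{j+1}_t}$ on $J$ for a fixed $j$. After shrinking $J$, choose ${v_1,\dots,v_r \in V}$ whose $j$-jets form a basis of the $j$-jets of $V$ at every ${t \in J}$. For each ${v \in V}$ there are unique smooth functions $a_i$ such that
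\[
v^{(l)}(t) = \textstyle\sum_i a_i(t) \, v_i^{(l)}(t), \qquad 0 \leq l \leq j.
\]
Since ${V^j_t = V^{j+1}_t}$, this also holds for ${l = j+1}$. Differentiating gives ${\sum_i \dot a_i v_i^{(l)} = 0}$ for ${l \leq j}$, so the $a_i$ are constant on $J$. They vanish if ${v \in V^j_t}$ for some ${t \in J}$.
\end{proof}

\subsection{A Distance Measured in Derivatives}

For ${x \in M}$ and ${k \geq 0}$, let $\cL^k_x$ be the space of fields in $\cL$ whose $k$-jet vanishes at $x$. It has finite codimension in $\cL$. Define
\begin{equation}
\delta(x,x') = \min\{k : \cL^k_x \subseteq \cL^0_{x'} \textrm{ and } \cL^k_{x'} \subseteq \cL^0_x\},
\end{equation}
with ${\min \emptyset = \infty}$. This is the number of derivatives of a field in $\cL$ that must be known at one point to determine its value at the other. A set is \textit{bounded} if it has finite diameter for $\delta$. (The word will have no other meaning for subsets of $M$.)

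\begin{lemma}\label{lem:distance}
The function $\delta$ is symmetric and $\Gamma$-invariant, and it satisfies the triangle inequality. Bounded sets are tame. If $c$ is a tame curve in $M$, then every open subinterval of its domain contains another on which $c$ has bounded image.
\end{lemma}

\begin{proof}
Symmetry is clear, and invariance follows from ${\gamma_* \cL^k_x = \cL^k_{\gamma x}}$. The triangle inequality follows from the implication
\begin{equation}\label{eq:raise}
\cL^k_x \subseteq \cL^0_{x'} \implies \cL^{k+l}_x \subseteq \cL^l_{x'} \quad \textrm{for all } l \geq 0,
\end{equation}
which we prove by induction on $l$. Let ${X \in \cL^{k+l+1}_x}$ and ${Y \in \cL}$. Both $X$ and $[Y,X]$ lie in $\cL^{k+l}_x$, and hence in $\cL^l_{x'}$. In coordinates, ${[Y,X] = \mathrm{D}X \cdot Y - \mathrm{D}Y \cdot X}$, so ${\mathrm{D}X \cdot Y}$ has vanishing $l$-jet at $x'$. Since $\cL$ contains a frame near $x'$, the same is true of $\mathrm{D}X$. Thus ${X \in \cL^{l+1}_{x'}}$.

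If $S$ has diameter $k$ and ${x \in S}$, then $\cL^k_x$ vanishes on $S$, so $S$ is tame. Finally, restrict a tame curve $c$ to a subinterval mapped into a chart. The space ${V = \{X \circ c : X \in \cL\}}$ satisfies the hypothesis of Lemma~\ref{lem:wronskian} with ${k = \dim V}$. The conclusion of that lemma shows that $c(J)$ has diameter at most $j$.
\end{proof}

The triangle inequality is what will allow directions arising from unrelated symmetries to be combined.

\section{The Minimal Base and System Structure}
\label{sec:structure}

This section shows that the tame curves fill out the fibers of a bundle, and then identifies the base of that bundle as the optimal quotient.

\subsection{Existence of the Minimal Base}

\begin{theorem}[Minimal Base]\label{thm:base}
Under Assumptions~\ref{as:complete} and~\ref{as:transitive}, there are a transitive system $B$ and a morphism ${\pi : M \to B}$ such that:
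\begin{enumerate}[(i)]
\item $\pi$ is a smooth, locally trivial fiber bundle whose fibers are connected and tame;
\item $\pi$ is constant along every tame curve.
\end{enumerate}
These properties determine $\pi$ up to an isomorphism of $B$.
\end{theorem}

\begin{proof}
\textit{Step 1: a foliation.} Let ${D_x \subseteq \T_x M}$ be the set of velocities $\dot c(0)$ of curves with ${c(0) = x}$ and bounded image. It is closed under scaling, and ${\diff\gamma(D_x) = D_{\gamma x}}$. Given such curves ${c_1,\dots,c_r}$, write ${c_i(t) = \psi^i_t x}$ for smooth families $\psi^i$, and set
\[
\Psi(t_1,\dots,t_r) = \psi^1_{t_1} \cdots \psi^r_{t_r} x
\]
near the origin. By Lemma~\ref{lem:distance},
\[
\delta\big(\Psi(t_1,\dots,t_r),x\big) \leq \textstyle\sum_i \delta\big(c_i(t_i),x\big),
\]
so $\Psi$ has bounded image. Therefore $\diff \Psi$ takes values in $D$ at every point. At the origin, this shows that $D_x$ contains the span of the $\dot c_i(0)$, so $D_x$ is a linear subspace. Being invariant, $D$ is a smooth distribution of constant rank. If the $\dot c_i(0)$ form a basis of $D_x$, then $\Psi$ parametrizes an integral manifold of $D$ near the origin. Thus $D$ is integrable. Its leaves are permuted by $\Gamma$, and each $x$ has a bounded neighborhood in its leaf $F_x$.

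The generators of $\cL$ have flows that preserve the foliation. Hence, in a foliated chart, the transverse components of any field in $\cL$ depend only on the transverse coordinates. It follows that:
\begin{itemize}
\item[(A)] A field in $\cL$ that is tangent to a leaf at one point is tangent to that leaf everywhere.
\end{itemize}

\textit{Step 2: the leaves are tame.} Let $\nu$ be the dimension of the space of germs at $x$ of the restrictions $X|_{F_x}$, ${X \in \cL}$. It is finite by Step 1, and independent of $x$ by transitivity. Each $x$ has an open neighborhood $U$ in $F_x$ with ${\dim \cL|_U = \nu}$. For any ${x' \in U}$, passing from $\cL|_U$ to germs at $x'$ is a surjection between spaces of dimension $\nu$, and so it is injective. Thus the set of points of a leaf at which the germ of a restricted field vanishes is both open and closed. We conclude that:
\begin{itemize}
\item[(B)] A field in $\cL$ that vanishes on a nonempty open subset of a leaf vanishes on the whole leaf.
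\end{itemize}
Let ${\cK_x = \{X \in \cL : X|_{F_x} = 0\}}$. Applying (B) to a bounded neighborhood of $x$ in $F_x$, we find $k$ such that
\begin{equation}\label{eq:uniform}
\cL^k_x \subseteq \cK_x.
\end{equation}
By transitivity, the same $k$ works for all $x$. In particular, every leaf is tame.

\textit{Step 3: the leaves do not recur.} Fix $x$ and write ${F = F_x}$. Since $\cK_x$ has finite codimension, there are ${x_1,\dots,x_N \in F}$ with
\begin{equation}\label{eq:points}
\cK_x = \{X \in \cL : X(x_1) = 0, \dots, X(x_N) = 0\}.
\end{equation}
Parametrize a neighborhood of $x$ in $M$ by ${t \mapsto \psi_t x}$, and define
\[
e_t(X) = \big( ((\psi_t^{-1})_* X)(x_i) \big)_{i=1}^N \in \textstyle\bigoplus_i \T_{x_i} M.
\]
The linear map $e_t$ on $\cL$ has kernel $\cK_{\psi_t x}$, and its image does not depend on $t$. Choose ${X_1,\dots,X_\nu \in \cL}$ that $e_0$ sends to a basis of this image. The same then holds for all small $t$. Hence there is a neighborhood $\Omega$ of $x$ on which, for every ${X \in \cL}$, the relation
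\[
X - \textstyle\sum_a \lambda^a_X(x') X_a \in \cK_{x'}, \qquad x' \in \Omega,
\]
defines unique smooth functions $\lambda^a_X$. Two points ${x',x'' \in \Omega}$ satisfy ${\cK_{x'} = \cK_{x''}}$ if and only if all these functions take the same values at $x'$ and $x''$. In particular, each $\lambda^a_X$ is constant on the \textit{entire} intersection of $\Omega$ with any leaf.

Choose ${x' \in \Omega}$ at which the span of the differentials $\diff \lambda^a_X$ has the largest dimension $b$. Choose ${\lambda_1,\dots,\lambda_b}$ among these functions with independent differentials at $x'$. Near $x'$, every $\diff\lambda^a_X$ is a pointwise combination of the $\diff\lambda_i$. So all the $\lambda^a_X$, and therefore the space $\cK$, are constant on a small connected piece ${Z \ni x'}$ of a level set of ${(\lambda_1,\dots,\lambda_b)}$. By \eqref{eq:uniform}, $Z$ has diameter at most $k$, and so ${\T_{x'} Z \subseteq D_{x'}}$. The reverse inclusion holds because the $\lambda_i$ are constant along leaves.

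Thus $b$ is the codimension of $D$, and the $\lambda_i$ are the transverse coordinates of a foliated chart at $x'$. Every leaf meets this chart in at most one plaque. By transitivity, every point of $M$ has a chart with this property.

\textit{Step 4: the leaf space.} We finish as for transversally complete foliations (\textit{cf.} \cite{Molino}). Choose a smooth family $\psi_s$, with $s$ in a small ball ${S \subseteq \R^b}$, such that ${s \mapsto \psi_s x}$ is a transversal meeting each leaf at most once. The map
\[
\chi : S \times F \to M, \qquad \chi(s,x') = \psi_s x',
\]
is injective. Its derivative in a nonzero $s$-direction is the restriction to the leaf $\psi_s F$ of a field in $\cL$. That field is not tangent to the leaf at $\psi_s x$, and by (A) it is nowhere tangent to it. Hence $\chi$ is a diffeomorphism onto an open union of leaves, which we call a tube about $F$. The coordinates $s$ of these tubes form a smooth atlas on the leaf space $B$, and the tubes trivialize the projection $\pi$. Since $\pi$ is open, $B$ is second countable.

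Leaves are closed. Indeed, a leaf whose closure contains ${x \in F}$ meets the tube about $F$, so it equals $\psi_s F$ for some $s$. This set is closed in the tube, so ${s = 0}$. Now suppose that leaves $F$ and $F'$ have no disjoint tubes. Then ${\psi_{s_j} F = \psi'_{s'_j} F'}$ for sequences ${s_j, s'_j \to 0}$. For ${x' \in F'}$, the points ${\psi_{s_j}^{-1}\psi'_{s'_j} x' \in F}$ converge to $x'$, so ${F = F'}$. Thus $B$ is Hausdorff.

The flows of $f$ permute the leaves, so $f$ descends to a complete, transitive system on $B$. This proves (i). By Lemma~\ref{lem:distance}, a tame curve is tangent to ${D = \ker \diff\pi}$ at a dense set of times, and hence at all times. This proves (ii). Finally, any two points of a fiber are joined by a curve in that fiber, which is tame. Two maps satisfying (i) and (ii) therefore have the same fibers, which gives uniqueness.
\end{proof}

An invariant foliation with tame leaves can have dense leaves, as an irrational linear foliation of a torus with translational dynamics shows. It is the maximality of $D$ that excludes this behavior in Step 3.

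\subsection{A Bracket Test}

For analytic systems, the minimal base can be found from Lie brackets alone.

\begin{proposition}\label{prop:test}
Suppose in addition that $M$ and the fields $f_u$ are real analytic.
\begin{enumerate}[(i)]
\item A set $S$ is tame if and only if ${\dim \Lie(f)|_S < \infty}$.
\item A field ${Y \in \Lie(f)}$ satisfies ${\diff\pi(Y(x)) = 0}$ if and only if there is a nonzero real polynomial $\wp$ such that
\[
\big(\wp(\ad_Y)X\big)(x) = 0 \quad \textrm{for all } X \in \Lie(f).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
An iterated bracket of fields $\gamma_* f_u$ depends analytically on the flow times appearing in the words $\gamma$. Its Taylor coefficients at zero times lie in $\Lie(f)$. Hence any linear relation among point evaluations that holds on $\Lie(f)$ also holds on $\cL$. The dimension of either algebra restricted to $S$ is the rank of the evaluations at points of $S$, so (i) follows.

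If ${\diff\pi(Y(x)) = 0}$, then $Y$ is tangent to $F_x$ by (A). So $\ad_Y$ preserves $\cK_x$, and we take $\wp$ to be its characteristic polynomial on $\cL/\cK_x$. Conversely, suppose $\wp$ exists, and let $\varphi_t$ be the local flow of $Y$. The analytic function ${\zeta_X(t) = ((\varphi_{-t})_* X)(x)}$ has derivatives $(\ad_Y^j X)(x)$ at zero. Applying the hypothesis to each $\ad_Y^j X$ gives ${\wp(\diff/\diff t)\,\zeta_X = 0}$. This equation has a finite-dimensional solution space. By (i), the curve $\varphi_t(x)$ is tame, and Theorem~\ref{thm:base} applies.
\end{proof}

\subsection{Symmetries of Lifts}

No Lie group was used to construct $B$. The next theorem produces one and shows that no other can do better.

\begin{theorem}[Optimal Symmetry]\label{thm:lift}
Let Assumptions~\ref{as:complete} and~\ref{as:transitive} hold.
\begin{enumerate}[(i)]
\item There are an orbit $P$ of a finite product ${M \times \dots \times M}$ and a strong symmetry $G$ of $P$ with the following property. If ${p : P \to M}$ is the first projection, then ${\pi \circ p}$ induces an isomorphism of systems ${P/G \simeq B}$.
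\item If ${p : Q \to M}$ is any lift and $H$ is any weak symmetry of $Q$, then ${\pi \circ p}$ factors through a unique morphism ${Q/H^0 \to B}$, which is a surjective submersion.
\end{enumerate}
In particular, the minimum of $\dim Q/H$ over all lifts and all their weak symmetries is $\dim B$.
\end{theorem}

\begin{proof}
For (ii), each orbit of $H^0$ is connected and, by Lemma~\ref{lem:orbits}, tame. The image under $p$ of a curve in such an orbit is tame, so ${\pi \circ p}$ is constant on the orbit by Theorem~\ref{thm:base}. The induced map is a morphism to a transitive system, and hence a surjective submersion.

For (i), fix a fiber $F$. If $F$ is a point, take ${P = M}$ and $G$ trivial. Otherwise, choose ${x_1,\dots,x_N}$ as in \eqref{eq:points}.

\textit{Step 1: finitely many points determine a flow on $F$.} Suppose ${\gamma \in \Gamma}$ fixes a point of $F$, and ${\gamma_* X = X}$ on $F$ for all ${X \in \cL}$ tangent to $F$. By (A), these fields span $\T F$. The fixed set of $\gamma|_F$ is invariant under their local flows, so it is open as well as closed. Hence $\gamma|_F$ is the identity. This reasoning applies in two cases:
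\begin{itemize}
\item[(a)] $\gamma$ fixes a nonempty open subset of $F$ pointwise;
\item[(b)] $\gamma$ fixes each $x_i$, and $\diff\gamma$ is the identity on each $\T_{x_i}F$.
\end{itemize}
Indeed, ${\gamma_* X - X \in \cL}$ then vanishes on $F$, by (B) in the first case and by \eqref{eq:points} in the second.

Let $\Lambda$ be the group of restrictions $\gamma|_F$ of those $\gamma$ that fix every $x_i$. We claim that $\Lambda$ is countable. The frame bundle $\mathrm{Fr}(D)$ is a system, under the differentials of the flows. Let ${O \subseteq M^N}$ be the orbit of ${(x_1,\dots,x_N)}$, and let ${O' \subseteq \mathrm{Fr}(D)^N}$ be the orbit of a choice of frames at these points. A field in $\cL$ that vanishes at all the $x_i$ vanishes on $F$, so its lift vanishes at the chosen frames. By Fact~\ref{fact:orbit}, ${\dim O' = \dim O}$. The submersion ${O' \to O}$ therefore has discrete, hence countable, fibers. By (b), an element of $\Lambda$ is determined by the image of the chosen frames, which lies in one such fiber. This proves the claim.

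By (a), the fixed set of each nonidentity element of $\Lambda$ is closed and nowhere dense in $F$. By Baire's theorem, some ${x_{N+1} \in F}$ lies in none of these sets. Put ${z_0 = (x_1,\dots,x_{N+1})}$. Then
\begin{equation}\label{eq:stabilizer}
\gamma z_0 = z_0 \iff \gamma \textrm{ fixes } F \textrm{ pointwise}.
\end{equation}

\textit{Step 2: the group.} Let ${P \subseteq M^{N+1}}$ be the orbit of $z_0$. The morphism ${\varpi = \pi \circ p : P \to B}$ is a surjective submersion. Its fiber through $z_0$ is the submanifold
\[
G = \{\eta z_0 : \eta \in \Gamma, \ \eta F = F\}.
\]
Define a map ${P \times G \to P}$ by
\begin{equation}\label{eq:action}
(\gamma z_0) \cdot g = \gamma g.
\end{equation}
All entries of the tuple $g$ lie in $F$, so this is well defined by \eqref{eq:stabilizer}. It is smooth: a neighborhood of $\gamma z_0$ in $P$ is parametrized by $\psi_t \gamma z_0$, and ${(\psi_t \gamma z_0) \cdot g = \psi_t \gamma g}$ is smooth in $(t,g)$.

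Since ${(\gamma z_0)\cdot(\eta z_0) = \gamma\eta z_0}$, the restriction of \eqref{eq:action} to ${G \times G}$ is a group law with identity $z_0$. A manifold with a smooth group multiplication is a Lie group, as inversion is smooth by the implicit function theorem. The same formula shows that \eqref{eq:action} is a free right action whose orbits are the fibers of $\varpi$. For the family $\psi_s$ of a tube about $F$, the map ${(s,g) \mapsto \psi_s g}$ is a $G$-equivariant local trivialization of $\varpi$. Its translates by $\Gamma$ cover $P$. Thus $\varpi$ is a principal $G$-bundle, and the left action ${\Phi_g(z) = z \cdot g^{-1}}$ is free and proper. It commutes with $\Gamma$ by \eqref{eq:action}, so it is a strong symmetry.
\end{proof}

The group $G$ may be disconnected. Lifting cannot be avoided in general. For example, the system ${\dot x = u \times x}$ on the sphere $\mathbb{S}^2$ has a point as its minimal base, but no group of positive dimension acts freely on $\mathbb{S}^2$. Two copies of it give ${P \simeq \mathrm{SO}(3)}$. More generally, $B$ is a point exactly when $\cL$ is finite-dimensional, which is the case covered by \cite{Palais1957,Jouan2010,vanGoor2025}.

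The fibers also have an operational meaning, related to the preintegration of inertial measurements \cite{Forster2017}. Say that ${S \subseteq M}$ can be \textit{preintegrated} if there are a system $Q$, a point ${z_0 \in Q}$, and morphisms ${\rho_x : Q \to M}$ with ${\rho_x(z_0) = x}$ for all ${x \in S}$. A single solution of $Q$ then gives the response of $f$ to the same input from every initial state in $S$.

\begin{corollary}\label{cor:preintegration}
Under Assumptions~\ref{as:complete} and~\ref{as:transitive}, a connected submanifold of $M$ can be preintegrated if and only if it lies in a fiber of $\pi$.
\end{corollary}

\begin{proof}
If $S$ can be preintegrated, then ${X_Q(z_0) = 0}$ implies ${X_M|_S = 0}$ by \eqref{eq:related}. So $S$ is tame and lies in a fiber. For the fiber $F$, take ${Q = P}$ and ${\rho_x(\gamma z_0) = \gamma x}$. This equivariant map is well defined and smooth for the same reasons as \eqref{eq:action}.
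\end{proof}

\subsection{Cascade Decompositions}

The base may have symmetries that do not come from $M$, so we now allow repeated reduction.

\begin{definition}
A \textit{tower of height $\ell$} for $f$ consists of a lift ${p : Q_0 \to M}$ and systems ${Q_{j+1} = Q_j/H_j}$ for ${0 \leq j < \ell}$, where each $H_j$ is a weak symmetry of $Q_j$. It is \textit{exhaustive} if $Q_\ell$ is a point.
\end{definition}

In local trivializations, a tower is a cascade in which $Q_\ell$ drives $\ell$ successive group affine subsystems. Set ${B_0 = M}$, let $B_{j+1}$ be the minimal base of $B_j$, and let ${\pi_j : M \to B_j}$ be the composite projection. Fibers are connected, so this sequence becomes constant as soon as the dimension fails to drop. In particular, it is constant from $B_n$ on.

\begin{theorem}[Optimal Cascades]\label{thm:tower}
Under Assumptions~\ref{as:complete} and~\ref{as:transitive}, the minimum of $\dim Q_\ell$ over all towers of height $\ell$ is $\dim B_\ell$. It is attained by a tower of strong symmetries with ${Q_\ell \simeq B_\ell}$. In particular, an exhaustive tower exists if and only if $B_n$ is a point, and its least height is then the least $\ell$ for which $B_\ell$ is a point.
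\end{theorem}

\begin{proof}
The lower bound is an induction of the kind used in \cite[Prop.~4.6]{Jin}. Given a tower, let ${q_j : Q_0 \to Q_j}$ be the projection. We claim that
\begin{equation}\label{eq:kernels}
\ker \diff q_j \subseteq \ker \diff(\pi_j \circ p).
\end{equation}
This is trivial for ${j = 0}$. Assume it for $j$, and let $c$ be a curve in a fiber of $q_{j+1}$. Then ${q_j \circ c}$ lies in an orbit of $H_j^0$. By Lemma~\ref{lem:orbits}, the ${X \in \LL}$ for which $X_{Q_j}$ vanishes along ${q_j \circ c}$ form a subspace of finite codimension. For such $X$, the field $X_{Q_0}$ lies in $\ker \diff q_j$ along $c$. By \eqref{eq:kernels}, $X_{B_j}$ vanishes along ${\pi_j \circ p \circ c}$. This last curve is therefore tame, so its image in $B_{j+1}$ is constant. Since $q_{j+1}$ is a submersion, \eqref{eq:kernels} follows for ${j+1}$. Both maps in \eqref{eq:kernels} are submersions, so ${\dim Q_\ell \geq \dim B_\ell}$.

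For attainment, apply Theorem~\ref{thm:lift}(i) to each $B_j$. This gives lifts ${P_j \to B_j}$ with strong symmetries $G_j$ and ${P_j/G_j \simeq B_{j+1}}$. Start from ${Q_\ell = B_\ell}$. Given a morphism ${Q_{j+1} \to B_{j+1}}$, form the fiber product
\[
Q_j = Q_{j+1} \times_{B_{j+1}} P_j.
\]
This is a closed, $\Gamma$-invariant submanifold of ${Q_{j+1} \times P_j}$, and hence a system. The action of $G_j$ on the second factor is a strong symmetry with quotient $Q_{j+1}$. The morphism ${Q_j \to P_j \to B_j}$ allows the construction to continue down to ${j = 0}$.
\end{proof}

Thus no tower, however tall and however large its groups, can leave fewer than $\dim B_n$ states in its final quotient.

\section{Error Dynamics}
\label{sec:error}

Symmetry is valued largely because it makes error dynamics depend on few states of the reference trajectory. One might hope that some other choice of error would depend on fewer. This section shows that the minimal base is again the limit.

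\subsection{Linearized Error Dynamics}

\begin{definition}
A \textit{schedule} for a system $Q$ consists of a vector bundle ${W \to Y}$, a system on $W$ whose flows are vector bundle automorphisms, and a morphism ${\theta : \T Q \to W}$ that maps each $\T_z Q$ linearly and injectively into a fiber $W_{\sigma(z)}$.
\end{definition}

In a local trivialization of $W$, the linearized error $\varepsilon$ along a trajectory $z(t)$ and the variable ${y = \sigma(z)}$ then obey
\begin{equation}
\dot y = k_u(y), \qquad \dot\varepsilon = A(y,u)\,\varepsilon.
\end{equation}
The standard extended Kalman filter corresponds to ${Y = Q}$. In the invariant filter for a group affine system, $Y$ is a point \cite{Barrau2017}.

\begin{theorem}[Error Dynamics]\label{thm:error}
Let Assumptions~\ref{as:complete} and~\ref{as:transitive} hold. For any schedule of any lift ${p : Q \to M}$, the map ${\pi \circ p}$ is constant along every curve on which $\sigma$ is constant. Moreover, ${\rank \diff\sigma \geq \dim B}$ on a dense open set, so ${\dim Y \geq \dim B}$. The lift $P$ of Theorem~\ref{thm:lift} has a schedule with ${Y = B}$.
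\end{theorem}

\begin{proof}
Let $c$ be a curve with ${\sigma \circ c \equiv y}$. Every $X_W$ is a linear vector field on $W$, so its restriction to $W_y$ is determined by a vector in $\T_y Y$ and a matrix. Hence
\[
\LL' = \{X \in \LL : X_W|_{W_y} = 0\}
\]
has finite codimension. Suppose that ${X \in \LL'}$ and ${X_Q(c(t)) = 0}$. The field $X_{\T Q}$ is the tangent lift of $X_Q$. It is therefore tangent to the fiber $\T_{c(t)}Q$, where it is the linear field given by the Jacobian $\mathrm{D}X_Q(c(t))$. By \eqref{eq:related}, ${\theta \circ \mathrm{D}X_Q(c(t)) = 0}$. Since $\theta$ is injective on this fiber, the Jacobian vanishes.

On any subinterval that $c$ maps into a chart, the space ${V = \{X_Q \circ c : X \in \LL'\}}$ thus satisfies ${V^0_t = V^1_t}$ for all $t$. By Lemma~\ref{lem:wronskian}, it has finite-dimensional restriction to a smaller subinterval. Since $\LL'$ has finite codimension, $c$ is tame there, and so is ${p \circ c}$. By Theorem~\ref{thm:base}, the derivative of ${\pi \circ p \circ c}$ vanishes on a dense set, and hence everywhere.

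On the dense open set where $\sigma$ has locally constant rank, each vector in $\ker\diff\sigma$ is tangent to such a curve. There ${\ker\diff\sigma \subseteq \ker\diff(\pi \circ p)}$, which gives the rank bound because ${\pi \circ p}$ is a submersion. Finally, $G$ commutes with the flows on $P$. So the system $\T P$ descends to the vector bundle ${\T P/G \to B}$, and the quotient map is a schedule.
\end{proof}

\subsection{Exact Error Dynamics}

\begin{definition}
An \textit{error system} for $Q$ is a morphism ${E : Q \times Q \to \mathcal{N}}$ such that, with ${\sigma(z) = E(z,z)}$,
\begin{equation}\label{eq:detect}
\diff E(0_z,v) \notin \diff\sigma(\T_z Q)
\end{equation}
for all ${z \in Q}$ and all nonzero ${v \in \T_z Q}$.
\end{definition}

Condition \eqref{eq:detect} says that, to first order, a nonzero error is not mistaken for a zero error at another reference state. We require closed dynamics only when both trajectories have the same input. A reduction valid for independent inputs is a special case.

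If $H$ is a weak symmetry of $Q$, then its diagonal action is a weak symmetry of ${Q \times Q}$. The projection to ${(Q \times Q)/H}$ satisfies \eqref{eq:detect}, because the orbits through the diagonal stay in the diagonal. This error system has dimension ${\dim Q + \dim Q/H}$. For an autonomous residual, it is the system of \cite[Thm.~4]{Source} with equal inputs.

\begin{corollary}\label{cor:error}
Under Assumptions~\ref{as:complete} and~\ref{as:transitive}, every error system of every lift $Q$ satisfies
\[
\dim \mathcal{N} \geq \dim Q + \dim B \geq n + \dim B.
\]
The first inequality is an equality for ${(P \times P)/G}$.
\end{corollary}

\begin{proof}
The maps ${v \mapsto (0_z,v)}$ and $\diff E$ are morphisms of tangent systems. By \eqref{eq:detect}, their composite ${\T Q \to \T\mathcal{N}}$ is a schedule, and ${\dim\mathcal{N} \geq \dim Q + \rank \diff\sigma}$ at every point. Now apply Theorem~\ref{thm:error}. The last claim follows from ${P/G \simeq B}$.
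\end{proof}

\section{Application to an Aerial Vehicle}
\label{sec:vehicle}

We compute the minimal base for two models of a rigid vehicle in uniform gravity. Below, $E_\xi$ is the left-invariant field ${R \mapsto R\xi_\times}$ on $\mathrm{SO}(3)$, so that ${[E_\xi,E_\zeta] = E_{\xi \times \zeta}}$.

\subsection{Force and Torque Inputs}

The vehicle of \cite{Source} has attitude $R$, position $r$, world-frame velocity $v$, and angular velocity $\omega$. Its dynamics are
\begin{equation}\label{eq:vehicle}
\begin{aligned}
\dot R &= R\omega_\times, & \dot v &= R a - \mathrm{g}\,\mathrm{e}_3, \\
\dot r &= v, & \dot\omega &= \mathbb{J}^{-1}(\mu - \omega \times \mathbb{J}\omega),
\end{aligned}
\end{equation}
where the inputs ${(\mu,a) \in \R^6}$ are the torque and the force per unit mass, and $\mathbb{J}$ is positive definite. The system is complete, since $\|\mathbb{J}\omega\|$ grows at most linearly under a constant input. It is transitive because it is fully actuated. It is shown in \cite[Sec.~VII]{Source} that the connected group $\mathrm{SE}_2(3)$ is a weak symmetry whose quotient is Euler's equation for $\omega$.

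\begin{proposition}\label{prop:vehicle}
For every $\mathbb{J}$, the minimal base of \eqref{eq:vehicle} is Euler's equation. The dimensions of ${B_0,B_1,B_2,\dots}$ are:
\begin{enumerate}[(i)]
\item ${12,3,3,3,\dots}$ if the principal moments are distinct;
\item ${12,3,1,0,\dots}$ if exactly two of them coincide;
\item ${12,3,0,0,\dots}$ if all three coincide.
\end{enumerate}
\end{proposition}

\begin{proof}
Use principal axes, and write ${\partial_i = \partial/\partial\omega_i}$. The accessibility algebra of Euler's equation is generated by the $\partial_i$ and the drift
\[
b = \kappa_1\omega_2\omega_3\partial_1 + \kappa_2\omega_3\omega_1\partial_2 + \kappa_3\omega_1\omega_2\partial_3,
\]
where ${\kappa_1 = (J_2 - J_3)/J_1}$ and cyclically. Put ${L_i = [\partial_i,b]}$. By Theorem~\ref{thm:lift}(ii), $\pi$ factors through a morphism ${\bar\pi : \R^3 \to B}$ from Euler's equation. Its fibers are connected, since those of $\pi$ are. The distribution $\ker\diff\bar\pi$ is preserved by the $\partial_i$, so it is a constant subspace ${Z \subseteq \R^3}$. This subspace is invariant under the linear fields $L_i$. For the first assertion, we must show that ${Z = 0}$.

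\textit{Distinct moments.} All the $\kappa_i$ are nonzero, and
\begin{align*}
L_3 &= \kappa_1\omega_2\partial_1 + \kappa_2\omega_1\partial_2, \\
[L_1,L_2] &= \kappa_3(\kappa_1\omega_2\partial_1 - \kappa_2\omega_1\partial_2).
\end{align*}
By cyclic symmetry, the algebra contains $\omega_i\partial_j$ for all ${i \neq j}$. Next,
\[
[\omega_2\partial_3,[\omega_2\partial_3,b]] = -2\kappa_2\,\omega_1\omega_2\partial_3,
\]
so it contains $\omega_i\omega_j\partial_l$ for distinct $i,j,l$. Since
\[
[\omega_i^k\partial_j,\ \omega_i\omega_j\partial_l] = \omega_i^{k+1}\partial_l,
\]
it contains $\omega_i^k\partial_j$ for all $k$ and ${i \neq j}$. On a nonconstant curve, the powers of some $\omega_i$ are linearly independent. So Euler's equation has no nonconstant tame curve, and it is its own minimal base. The fibers of $\bar\pi$ are images of tame sets, so ${Z = 0}$. This proves (i).

\textit{Repeated moments.} Take ${J_1 = J_2}$. Then ${b = \kappa\,\omega_3(\omega_2\partial_1 - \omega_1\partial_2)}$ with ${\kappa = \kappa_1}$, and
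\begin{gather*}
L_1 = -\kappa\,\omega_3\partial_2, \qquad L_2 = \kappa\,\omega_3\partial_1, \\
L_3 = \kappa(\omega_2\partial_1 - \omega_1\partial_2).
\end{gather*}
Suppose ${Z \neq 0}$. If ${\kappa \neq 0}$, invariance under these fields forces $Z$ to contain the plane ${\omega_3 = 0}$. If ${\kappa = 0}$, all axes are principal, and we may choose the first to lie in $Z$. In both cases ${\mathrm{e}_1 \in Z}$. Hence the curve ${(R,\omega) = (\mathrm{I},t\mathrm{e}_1)}$ is tame in the $(R,\omega)$ subsystem, being the image of a curve in a fiber of $\pi$.

That subsystem has drift ${f_0 = E_\omega + b}$, and ${[\partial_2,f_0] = E_{\mathrm{e}_2} + L_2}$. Both fields are tangent to ${\mathrm{SO}(3) \times \{t\mathrm{e}_1\}}$, where they equal $tE_{\mathrm{e}_1}$ and $E_{\mathrm{e}_2}$. On this set, therefore,
\begin{equation}\label{eq:powers}
\ad_{f_0}^{2k}[\partial_2,f_0] = (-1)^k t^{2k} E_{\mathrm{e}_2}.
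\end{equation}
These fields are linearly independent along the curve, which is a contradiction. Thus ${Z = 0}$.

It remains to find $B_2$ and $B_3$. If ${\kappa = 0}$, translations are a strong symmetry of Euler's equation, so $B_2$ is a point. If ${\kappa \neq 0}$, its algebra lies in the span of $\partial_3$ and the multiples of $\partial_1$, $\partial_2$, and $L_3$ by polynomials in $\omega_3$. By Proposition~\ref{prop:test}, the planes of constant $\omega_3$ are tame. On the other hand, ${\ad_b^{2k}\partial_1 = (-1)^k(\kappa\omega_3)^{2k}\partial_1}$, so $\omega_3$ is constant on every tame curve. Hence $B_2$ is the integrator ${\dot\omega_3 = \mu_3/J_3}$, and $B_3$ is a point.
\end{proof}

By Theorem~\ref{thm:lift}, no weak symmetry of any lift of \eqref{eq:vehicle} has a smaller quotient than the one found in \cite{Source}. By Corollary~\ref{cor:error}, no error system of any lift has dimension below ${12 + 3 = 15}$, whether or not it comes from a group. By Theorem~\ref{thm:tower}, the shortest exhaustive tower has height two for an isotropic body and height three for any other axisymmetric body. A body with distinct moments has none.

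\subsection{Biased Inertial Measurements}

For navigation, the same vehicle is driven by gyroscope and accelerometer readings $\Omega$ and $a$, with biases $\beta$ and $\alpha$:
\begin{equation}\label{eq:ins}
\begin{gathered}
\dot R = R(\Omega - \beta)_\times, \qquad \dot v = R(a - \alpha) - \mathrm{g}\,\mathrm{e}_3, \\
\dot r = v, \qquad \dot\beta = \tau_\beta, \qquad \dot\alpha = \tau_\alpha.
\end{gathered}
\end{equation}
As in \cite{Fornasier}, the bias rates count as inputs, so ${u = (\Omega,a,\tau_\beta,\tau_\alpha) \in \R^{12}}$. The system is analytic and complete, and it satisfies the rank condition. The group laws proposed for it in \cite{Barrau2023,Fornasier} do not make it group affine. We can now locate the obstruction exactly.

\begin{proposition}
The minimal base of \eqref{eq:ins} is the system ${\dot\beta = \tau_\beta}$ on $\R^3$.
\end{proposition}

\begin{proof}
Consider the vector fields
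\begin{align*}
\dot R &= R\xi_\times, & \dot v &= -c_0\,\mathrm{g}\,\mathrm{e}_3 + R(c_1 + C_1\alpha), \\
\dot\alpha &= c_3, & \dot r &= c_0 v + R(c_2 + C_2\alpha),
\end{align*}
with constant ${c_0 \in \R}$, ${\xi,c_1,c_2,c_3 \in \R^3}$, and ${C_1,C_2 \in \R^{3 \times 3}}$. They form a finite-dimensional space $\mathfrak{s}$. It is a Lie algebra, because differentiating $R(c + C\alpha)$ along any of them gives an expression of the same form, and the terms in $c_0$ cancel in the bracket of two such terms. The accessibility algebra lies in the span of the $\partial/\partial\beta_i$ and the multiples of $\mathfrak{s}$ by polynomials in $\beta$. By Proposition~\ref{prop:test}, the level sets of $\beta$ are tame, so $\pi$ factors through $\beta$.

As before, the induced map has connected fibers, and its kernel is a constant subspace ${Z \subseteq \R^3}$. If $Z$ contained a unit vector $w$, then the curve ${(R,\beta) = (\mathrm{I},tw)}$ would be tame in the $(R,\beta)$ subsystem. The algebra of that subsystem contains the drift ${f_0 = -E_\beta}$ and every $E_\xi$. For nonzero ${\xi \perp w}$, we have ${\ad_{f_0}^{2k}E_\xi = (-1)^k t^{2k}E_\xi}$ along the curve. These are linearly independent, so ${Z = 0}$.
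\end{proof}

Virtual states can therefore absorb the accelerometer bias into a strong symmetry, together with the attitude, position, and velocity. They cannot absorb any component of the gyroscope bias. Every schedule of every lift of \eqref{eq:ins} has at least three states, and by Corollary~\ref{cor:preintegration}, a connected submanifold of initial states can be preintegrated exactly when $\beta$ is constant on it.

\section{Conclusion}
\label{sec:conclusion}

We have shown that a smooth, complete, transitive control system has a canonical quotient that marks the limit of symmetry reduction among complete lifts. This minimal base is attained by a strong symmetry on an orbit of finitely many copies of the system, and no weak symmetry of any lift yields a smaller quotient. It also gives the least dimension of a schedule for the linearized error, and its iterates give the optimal cascades. For the aerial vehicle, it certifies that the known weak symmetry cannot be improved upon in these respects.

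Our results concern exact reductions with unchanged inputs. Feedback can change the minimal base, as it does when the gyroscopic term in Euler's equation is cancelled. We have also not minimized the number of virtual states. Weak symmetry can be decisive for that number, since for the aerial vehicle it attains the minimal base without any lift. Determining the smallest lift that does so for a general system remains open.

\end{document}
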